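# Fictitious Play When Every Sub-game Keeps Its Own Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Sela's one-against-all games a central player uses one strategy in several two-person sub-games, and past play is weighed in the same way in all of them. We let each link $e$ of a connected network of sub-games weigh the past at its own rate $a_e>0$, for instance by giving period $t$ the weight $t^{a_e-1}$. For generic games with zero-sum sub-games, networks then fall into three classes. On a star, *fictitious play* converges to equilibrium whatever the rates, and no other network has this property. On the other trees, and on networks whose only cycle is odd, it converges whenever the ratios of the rates are close enough to one. On every remaining network, almost every choice of rates admits an open set of games in which it fails to converge from some initial history. The convergence result for stars also covers generic games with weighted potential sub-games, and rates that drift slowly.

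## 1. Introduction

A player who follows Brown's (1951) *fictitious play* (*FP*) best responds to the average of what his opponents have done. The averages approach equilibrium in two-person zero-sum games (Robinson (1951)), in weighted potential games (Monderer and Shapley (1996)) and in nondegenerate $2\times n$ games (Berger (2005)). Sela (1996) studied *compound games*, in which one player must use a single strategy against $n$ separate opponents. He merged the opponents into one player and deduced convergence when all the sub-games are zero-sum, or all have identical payoffs. Ewerhart and Valkanova (2020) extended the zero-sum result to arbitrary networks, and treated weighted potential sub-games on acyclic ones. After their work the star appears to play no special role.

Sela's opponents can be merged because they hold the same belief about the central player. This requires all the sub-games to weigh the past alike, although the opponents have no dealings with one another. We ask what happens when each sub-game has its own weights, which we call its *clock*.

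We show that the star is special after all. Among connected networks, only stars guarantee convergence in generic zero-sum games for all rates of the clocks. We also determine which networks tolerate small differences in the rates: the trees, and the networks whose only cycle is odd. On any other network, arbitrarily small differences can destroy the convergence established by Ewerhart and Valkanova.

The closest results we know on unequal weighting are the following. Swenson, Kar, Xavier and Leslie (2017) allow general weights that are common to all players, and handle asynchronous play as a vanishing perturbation. Sayin and Cetiner (2022, Corollary 5) prove convergence in two-person zero-sum games when the ratio of the players' step sizes has a positive limit. Arslantas, Yuceel, Yalin and Sayin (2023) allow further asymmetries between two players. In our model the weights belong to the links. One player is then described by several different beliefs at once, and the perturbation does not vanish.

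## 2. An Illustration

A corporation follows one policy in $n$ markets, and in each of them it contests a fixed profit with a local firm. Each market keeps a record of past conduct, from which its two participants form their beliefs. In one market all periods count equally. In another the number of recorded observations grows steadily, so that period $t$ has weight $t$. A third favors recent news and uses the weight $t^2$. In the long run the later half of history makes up $1/2$, $3/4$ and $7/8$ of these three records, so the difference between them never fades. We show that, for generic payoffs, all the firms nevertheless learn one and the same equilibrium.

Now take two corporations, each with one local rival, and let them also meet in a shared market. Suppose that the two local markets weigh all periods equally, and the shared market uses the weight $t^2$. Then there are zero-sum payoffs for which learning fails.

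Finally, let each of two corporations face each of two local firms, so that the four markets form a cycle. Now learning can fail if just one market replaces equal weights by $t^{0.001}$.

## 3. Fictitious Play with Clocks

Let $\Gamma=(V,E)$ be a finite connected simple graph with at least one link. Player $i\in V$ has a finite strategy set $S_i$, whose elements we identify with unit vectors. Each link $ij$ carries a sub-game with payoff matrices $A_{ij}$ and $A_{ji}$. The payoff of player $i$ is $\sum_j s_i\cdot A_{ij}s_j$, where the sum runs over his neighbors.

A *clock* for the link $e=ij$ is a sequence of positive weights $m_e(t)$, with partial sums $M_e(t)$. Given a path $s(1),s(2),\dots$ of pure profiles, the belief of $i$ about $j$ and the payoff vector of $i$ are
$$x_{ij}(t)=\frac1{M_e(t)}\sum_{t'\le t}m_e(t')s_j(t'),\qquad p_i(t)=\sum_jA_{ij}x_{ij}(t).$$
The *speed* of the clock is $a_e(t)=t\,m_e(t)/M_e(t)$. Thus
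$$x_{ij}(t)-x_{ij}(t-1)=\frac{a_e(t)}{t}\bigl(s_j(t)-x_{ij}(t-1)\bigr).\tag{1}$$

The clock has *rate* $a_e\in(0,\infty)$ if $a_e(t)\to a_e$. The weights $t^{a-1}$ have rate $a$, and Brown's weights have rate 1. More generally, a clock is *regular* if its speed stays in a compact subset of $(0,\infty)$, and $a_e(t')-a_e(t)\to0$ whenever $t\to\infty$ and $t'/t\to1$.

The path is an *FP process* if, after some finite initial history, every $s_i(t+1)$ is a best reply to $p_i(t)$. The initial history and the breaking of ties are arbitrary. An *equilibrium state* is a list of beliefs with $x_{ij}=x_j^*$ for all linked $i,j$, where $x^*$ is a Nash equilibrium. The process *converges to equilibrium* if $x(t)$ converges to an equilibrium state.

We study the process in logarithmic time, in the manner of Benaïm, Hofbauer and Sorin (2005). A *motion* consists of Lipschitz beliefs $x_{ij}(\tau)$, measurable mixed strategies $w_i(\tau)$, and uniformly continuous speeds $a_e(\tau)$ with values in a compact subset of $(0,\infty)$. All are defined on the whole real line, and almost everywhere
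$$\dot x_{ij}=a_{ij}(w_j-x_{ij}),\qquad w_i\text{ is a best reply to }p_i=\textstyle\sum_jA_{ij}x_{ij}.\tag{2}$$
Since beliefs are bounded, (2) gives
$$x_{ij}(\tau)=\int_{-\infty}^{\tau}a_{ij}(u)\exp\Bigl(-\int_u^\tau a_{ij}\Bigr)w_j(u)\,du.\tag{3}$$

**Lemma 1:** *Consider an FP process with regular clocks, and let $t_k\to\infty$. Along a subsequence, $x(\lfloor t_ke^\tau\rfloor)$ converges locally uniformly to the beliefs of a motion. If the clocks have rates, these are the speeds of the motion. Moreover, every sequence of time translates of a motion has a subsequence converging to a motion, locally uniformly in $x$ and $a$, and weak-star in $w$.*

**Proof:** By (1) and regularity, the functions $x(\lfloor t_ke^\tau\rfloor)$ and $a_e(\lfloor t_ke^\tau\rfloor+1)$ are bounded and asymptotically equicontinuous. Take a subsequence along which they converge locally uniformly, and along which $s_i(\lfloor t_ke^\tau\rfloor+1)$ converges weak-star on bounded intervals, with limit $w_i$.

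Period $t$ occupies a $\tau$-interval of length $(1+o(1))/t$. Summing (1) therefore gives the integrated form of the equation in (2). A pure strategy that is not a best reply to $p_i(\tau)$ is unused near $\tau$ for all large $k$, so $w_i$ gives it no weight there. The same argument applies to translates. ■

We also use a familiar envelope formula (see Harris (1998)). If $p$ is Lipschitz and $w$ is a best reply to $p$, then almost everywhere
$$\tfrac{d}{d\tau}\max p=w\cdot\dot p,\tag{4}$$
where $\max p$ is the largest coordinate of $p$. Indeed, the function $u\mapsto\max p(u)-w(\tau)\cdot p(u)$ has a minimum at $u=\tau$.

## 4. The Model

We call the game *zero-sum* if $A_{ji}=-A_{ij}^{\mathsf T}$ on every link. It is a *compound game* if $\Gamma$ is a star.

Let $C=(C_i)$ be a list of nonempty sets $C_i\subseteq S_i$. Let $H_i$ be the space of vectors that are supported in $C_i$ and sum to zero. Define a linear map $B_C$ on $\bigoplus_iH_i$ by letting $(B_Cv)_i$ be the orthogonal projection of $\sum_jA_{ij}v_j$ on $H_i$. A mixed profile $(x_i)$ is *$C$-equalizing* if every $x_i$ is supported in $C_i$ and $\sum_jA_{ij}x_j$ is constant on $C_i$.

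The game is *generic* if, whenever a $C$-equalizing profile exists, $B_C$ is invertible and the supports of the profile are exactly the sets $C_i$. In a generic game each $C$ has at most one equalizing profile, so there are finitely many equilibria. At an equilibrium, the pure best replies are exactly the strategies in use.

Almost every zero-sum game on $\Gamma$ is generic, and so is almost every game with identical payoffs on each link. The argument goes back to Harsanyi (1973). Add to each player's payoff a function of his own strategy. This can be done on one of his links without leaving the class or affecting his neighbor's incentives. It leaves $B_C$ unchanged and shifts the right side of the equalizing equations arbitrarily. A singular system is solvable only for a null set of shifts. The solution of a nonsingular system has a zero coordinate in some $C_i$ only for a null set of shifts. Fubini's theorem completes the argument.

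We call a vector of rates $(a_e)_{e\in E}$ *safe* if, for all clocks with these rates, every FP process converges to equilibrium in every generic zero-sum game on $\Gamma$.

## 5. Compound Games

With different clocks there is no reduced two-person game. We use instead a Lyapunov function that does not depend on the clocks.

**Proposition 2:** *Consider a generic compound game in which all the sub-games are zero-sum, or all are weighted potential games. For any regular clocks, every FP process converges to equilibrium.*

**Proof:** Let 0 be the central player and $1,\dots,n$ his opponents. In the potential case we scale each potential to agree with player 0's payoff differences, rescale each opponent's payoff, and drop terms that a player cannot affect. This preserves best replies and genericity. So we may assume that sub-game $j$ pays $s_0\cdot A_js_j$ to player 0 and $\sigma s_0\cdot A_js_j$ to player $j$, where $\sigma=\pm1$ does not depend on $j$.

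Write $x_j=x_{j0}$, $y_j=x_{0j}$, $a_j=a_{0j}$ and $p=\sum_jA_jy_j$. Define
$$r_j=\max(\sigma A_j^{\mathsf T}x_j)-\sigma x_j\cdot A_jy_j\ge0,\qquad \Phi=\sum_{j=1}^nr_j-\sigma\max p.$$

*Step 1: $\Phi$ does not increase along a motion.* Almost everywhere $r_j=\sigma x_j\cdot A_j(w_j-y_j)$. By (2) and (4),
$$\dot r_j=\sigma a_j(w_0-x_j)\cdot A_j(w_j-y_j)-a_jr_j=\sigma w_0\cdot A_j\dot y_j-2a_jr_j.$$
The derivative of $\max p$ is $\sum_jw_0\cdot A_j\dot y_j$. Hence
$$\dot\Phi=-2\sum_ja_jr_j.\tag{5}$$

*Step 2: a motion with constant $\Phi$ rests at an equilibrium state.* By (5), every $r_j$ vanishes identically. By (3), the supports of the beliefs can only grow with time, and all the $x_j(\tau)$ have the same support. Let $C=(C_0,\dots,C_n)$ be the supports near $\tau=-\infty$, and let $(-\infty,\tau_0)$ be the largest open half-line on which the supports equal $C$. We work on this half-line.

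Since $r_j=0$, we have $x_j\cdot A_jv=0$ for all $v\in H_j$. Differentiating gives $w_0\cdot A_jv=0$ almost everywhere. Averaging by (3) then gives
$$x_k\cdot A_jv=0\quad\text{for all }j,k\ge1\text{ and all }v\in H_j.$$
Since $\dot y_j\in H_j$, it follows that $w_0\cdot\dot p=x_k\cdot\dot p=0$. So $R_k=\max p-x_k\cdot p$ satisfies $\dot R_k=-a_kR_k$. As $R_k$ is bounded when $\tau\to-\infty$, it is zero.

Thus $(x_k(\tau),y_1(\tau),\dots,y_n(\tau))$ is $C$-equalizing. By genericity it depends on neither $k$ nor $\tau$. It is an equilibrium, because all the $r_j$ and $R_k$ vanish.

If $\tau_0$ were finite, the pure best replies at $\tau_0$ would be exactly the sets $C_i$. No other strategy would be used for a while after $\tau_0$, contradicting the choice of $\tau_0$. So $\tau_0=\infty$.

*Step 3: the discrete process.* The increments of $\Phi(x(t))$ tend to zero. Suppose that this sequence does not converge. Choose $c<c'$ strictly between its lower and upper limits, such that $c$ is not the value of $\Phi$ at an equilibrium state. There are dates $t_k<t_k'$ with $t_k\to\infty$, such that $\Phi\le c$ at $t_k$, $\Phi>c$ on $(t_k,t_k']$, and $\Phi\ge c'$ at $t_k'$.

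Lemma 1 gives a motion with $\Phi=c$ at $\tau=0$. By Step 1, $t_k'/t_k\to\infty$ along the subsequence, and therefore $\Phi=c$ for all $\tau\ge0$. A limit of forward translates of this motion has $\Phi\equiv c$, which contradicts Step 2.

So $\Phi(x(t))$ converges. By Lemma 1 and Step 2, every limit point of $x(t)$ is an equilibrium state. These states are finite in number and the steps of $x(t)$ tend to zero, so $x(t)$ converges. ■

## 6. Other Networks

Formula (5) has one nonnegative term for each link, supplied by a player who has no other link. Only in a star does every link have such a player. On some other networks a weaker result survives.

**Proposition 3:** *Let $\Gamma$ be a tree, or let it have exactly one cycle, of odd length. There is $\varepsilon>0$, depending only on $\Gamma$, such that all rates with $\max_ea_e<(1+\varepsilon)\min_ea_e$ are safe.*

**Proof:** See Appendix.

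In particular, the tolerance $\varepsilon$ depends neither on the payoffs nor on the numbers of strategies.

We turn to a necessary condition. Call the rates *additive* if there are numbers $c_i\ge0$ such that $a_{ij}=c_i+c_j$ on every link. The *alternating sum* of a walk along the links $e_1,\dots,e_N$ is $a_{e_1}-a_{e_2}+a_{e_3}-\cdots$. A walk may repeat players and links.

**Lemma 4:** *The rates are additive if and only if every walk of odd length has a nonnegative alternating sum.*

**Proof:** For additive rates, an odd walk from $i$ to $j$ has alternating sum $c_i+c_j$.

Conversely, let $\alpha_i\ge0$ be the infimum of the alternating sums of odd walks starting at $i$. Let $\beta_i\ge0$ be the supremum for even walks starting at $i$, including the empty walk. Placing the link $ij$ in front of the walks that start at $j$ gives $\alpha_i\le a_{ij}-\beta_j$ and $\beta_i\ge a_{ij}-\alpha_j$. So all these numbers are finite, and
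$$\alpha_i+\beta_j\le a_{ij}\le\alpha_j+\beta_i.$$
Interchanging $i$ and $j$ shows that both inequalities are equalities. Take $c_i=(\alpha_i+\beta_i)/2$. ■

**Proposition 5:** *Suppose that the rates are not additive. Then there is a zero-sum game on $\Gamma$ such that, in it and in every game on $\Gamma$ with sufficiently close payoff matrices, the following holds. For any clocks with these rates, there is an initial history after which every FP process stays bounded away from the equilibrium states. In particular, safe rates are additive.*

**Proof:** See Appendix.

The proof first produces a stable oscillation on a path. It then lays the path along a walk given by Lemma 4, and merges the players who land on the same vertex, much as Sela merges the opponents in his reduced game.

We can now classify all networks.

**Theorem 6:** *Let $\Gamma$ be connected.*

1. *All rates are safe if and only if $\Gamma$ is a star.*
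2. *All rates in some neighborhood of $(1,\dots,1)$ are safe if and only if $\Gamma$ is a tree or has exactly one cycle, of odd length.*
3. *For every other $\Gamma$, the safe rates lie in a proper linear subspace of $\mathbb R^E$.*

**Proof:** Stars are covered by Proposition 2. A connected graph that is not a star has a link both of whose ends lie on other links. Give that link rate 3 and all other links rate 1. Some walk then has alternating sum $1-3+1<0$, so these rates are not safe by Lemma 4 and Proposition 5. This proves part 1.

Next consider the linear map
$$\mathbb R^V\to\mathbb R^E,\qquad c\mapsto(c_i+c_j)_{ij\in E}.\tag{6}$$
Its kernel has dimension 1 if $\Gamma$ is bipartite, and dimension 0 otherwise. Hence it is onto exactly for the graphs named in part 2, and for these Proposition 3 applies. For any other graph its range is a proper subspace, which contains all safe rates by Proposition 5. ■

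**Example 7.** On a path with three links, safe rates must satisfy $a_2\le a_1+a_3$. On a triangle they must satisfy the triangle inequalities. In both cases nearly equal rates are safe. On a cycle with four links, safe rates must satisfy the equation $a_1+a_3=a_2+a_4$. The path and the four-cycle are the two failures described in Section 2.

## 7. Concluding Remarks

With a common clock, the shape of a zero-sum network has no bearing on whether FP converges. With separate clocks it matters, and one against all is the only shape for which the rates can be ignored in all generic zero-sum games.

Our convergence results assume generic payoffs, which the common-clock zero-sum results do not need. We have proved that additivity is necessary for safety, and we do not claim that it is sufficient. The games in Proposition 5 may need many strategies. We have not classified the networks other than stars for potential sub-games.

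## 8. Appendix

**Proposition 3:** *On a tree, or on a graph whose only cycle is odd, there is $\varepsilon>0$ such that all rates with $\max_ea_e<(1+\varepsilon)\min_ea_e$ are safe.*

**Proof:** We use multipliers of the kind introduced in control theory by Popov, O'Shea, and Zames and Falb (see Zames and Falb (1968)). The task is to choose one multiplier for each player so that the contributions from the two ends of every link cancel.

Let $x^*$ be an equilibrium of a generic zero-sum game, with supports $C$ and payoff vectors $p_i^*$. By Lemma 1 it suffices to show that every motion with the constant speeds $a_e$ rests at $x^*$. After rescaling $\tau$ we may assume that $1\le a_e<1+\varepsilon$. The constants in the terms $O(\varepsilon)$ below depend only on $\Gamma$.

*Step 1: factoring the clocks.* Let $\delta$ be the unit mass at zero. The kernels $c\delta+k$ with finite norm
$$|c|+\int|k(u)|e^{|u|/2}du+\operatorname{ess\,sup}_u|k(u)|e^{|u|/2}$$
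form a commutative Banach algebra under convolution. Exponentials of kernels are taken in this algebra, and $\check k(u)=k(-u)$ denotes reflection.

Put $g_a(u)=ae^{-au}1_{u>0}$. Then (3) reads $x_{ij}=g_{a_{ij}}*w_j$. Define
$$\chi_e=(\log a_e)\,\delta-\int_1^{a_e}g_b\,\frac{db}{b}.$$
The Fourier transform of $g_a$ is $a/(a+\mathrm i\omega)$, and comparing transforms gives $g_{a_e}=g_1*\exp\chi_e$. The map (6) is onto. Applying a fixed linear right inverse of it to $(\chi_e)$ gives kernels $\chi_i$ with $\chi_i+\chi_j=\chi_{ij}$. Thus
$$g_{a_{ij}}=g_1*\exp\chi_i*\exp\chi_j.\tag{7}$$

*Step 2: the multipliers.* Let $\psi_i=\check\chi_i-\chi_i$ and $\kappa(u)=e^{-|u|/2}/8$. Define
$$Z_i=(\delta+\delta')*(\delta-\kappa)*\exp\psi_i.$$
Each $\psi_i$ is a fixed linear combination of the odd functions $\operatorname{sgn}(u)\int_1^{a_e}e^{-b|u|}db$. So $\psi_i$ and its distributional derivative $\psi_i'$ lie in the algebra and have norm $O(\varepsilon)$. It follows that $(\delta+\delta')*\exp\psi_i=\delta+\delta'+E_i$, where
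$$E_i=(\psi_i+\psi_i')*\sum_{n\ge1}\frac{\psi_i^{*(n-1)}}{n!}$$
has norm $O(\varepsilon)$. Therefore
$$Z_i=\delta'+\delta-(\kappa+\kappa')+E_i-\kappa*E_i.$$

We have $\kappa/2\le\kappa+\kappa'\le3\kappa/2$. Apart from a multiple of $\delta$, the kernel $E_i-\kappa*E_i$ is bounded in absolute value by $O(\varepsilon)\kappa$. We can therefore fix $\varepsilon$, depending only on $\Gamma$, so that $Z_i$ equals $\delta'$, plus a multiple of $\delta$, minus a function $\mu_i$ with $0\le\mu_i\le2\kappa$.

The total mass of $Z_i$ is $1/2$, because $\int\kappa=1/2$ and $\int\psi_i=0$. Hence, for bounded Lipschitz $q$,
$$(Z_i*q)(\tau)=\dot q(\tau)+\tfrac12q(\tau)+\int\mu_i(u)\bigl(q(\tau)-q(\tau-u)\bigr)du.\tag{8}$$
Since $(\delta+\delta')*g_1=\delta$, equation (7) gives
$$K_{ij}:=Z_i*g_{a_{ij}}=(\delta-\kappa)*\exp(\check\chi_i+\chi_j),\qquad\text{so that}\qquad K_{ji}=\check K_{ij}.\tag{9}$$
Each $K_{ij}$ is a multiple of $\delta$ plus a function of order $e^{-|u|/2}$.

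*Step 3: an integral inequality.* For a given motion put
$$v_i=w_i-x_i^*,\qquad q_i=p_i-p_i^*=\sum_jA_{ij}(g_{a_{ij}}*v_j),$$
$$f_i=\max p_i-x_i^*\cdot p_i\ge0,\qquad d_i=-v_i\cdot p_i^*\ge0.$$
Since $w_i$ is a best reply to $p_i$, we have for almost every $\tau$ and every $u$
$$v_i\cdot\dot q_i=\dot f_i,\qquad v_i\cdot q_i=f_i+d_i,\qquad v_i(\tau)\cdot\bigl(q_i(\tau)-q_i(u)\bigr)\ge f_i(\tau)-f_i(u).$$
Apply (8) to $q_i$, multiply by $v_i$, integrate over $[-T,T]$ and sum over $i$. This gives
$$\frac12\sum_i\int_{-T}^T(f_i+d_i)\le I(T)+J(T),\tag{10}$$
where $I(T)=\sum_i\int_{-T}^Tv_i\cdot(Z_i*q_i)$ and
$$J(T)=\sum_i\Bigl[f_i(-T)-f_i(T)+\int\mu_i(u)\Bigl(\int_{-T-u}^{-T}f_i-\int_{T-u}^{T}f_i\Bigr)du\Bigr].$$

Now $Z_i*q_i=\sum_jA_{ij}(K_{ij}*v_j)$, so $I(T)$ is a sum of double integrals over ordered linked pairs. By (9) and $A_{ji}=-A_{ij}^{\mathsf T}$, the terms for $(i,j)$ and $(j,i)$ cancel on the square $[-T,T]^2$. What remains is
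$$I(T)=\sum_{(i,j)}\int_{|\tau|\le T}\int_{|u|>T}K_{ij}(\tau-u)\,v_i(\tau)\cdot A_{ij}v_j(u)\,du\,d\tau.$$
The kernels decay exponentially, so $I$ and $J$ are bounded.

Suppose in addition that the translates $v(\cdot\pm T)$ tend to zero weak-star as $T\to\infty$. Then $q_i$ and $f_i$ tend to zero at $\pm\infty$. The inner integral in $I(T)$ also tends to zero when $\tau$ is kept at a fixed distance from $\pm T$. By dominated convergence, $I(T)$ and $J(T)$ then tend to zero.

*Step 4: if all the $f_i$ and $d_i$ vanish almost everywhere, then $v=0$.* Since $d_i=0$, the strategy $w_i$ is a best reply to $p_i^*$. By genericity, $v_i\in H_i$. Since $f_i=0$, the vector $q_i$ is constant on $C_i$, so its projection on $H_i$ is zero.

Put $\tilde v_j=\exp\chi_j*v_j$. By (7), $g_1*\exp\chi_i*(B_C\tilde v)_i=0$. Convolving with $(\delta+\delta')*\exp(-\chi_i)$ gives $B_C\tilde v=0$. Hence $\tilde v=0$, and so $v=0$.

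*Step 5: conclusion.* For any motion, (10) shows that $\sum_i(f_i+d_i)$ is integrable on $\mathbb R$. This sum is a continuous function of the beliefs plus an affine function of $w$. It therefore vanishes almost everywhere on any limit of translates by times tending to $\pm\infty$.

By Lemma 1 and Step 4, the translates $v(\cdot\pm T)$ tend to zero weak-star. So the right side of (10) tends to zero, and $f_i=d_i=0$ almost everywhere on the motion itself. By Step 4 and (3), the motion rests at $x^*$. ■

**Proposition 5:** *If the rates are not additive, then in some zero-sum game on $\Gamma$, and in all nearby games, FP stays bounded away from equilibrium after a suitable initial history.*

**Proof:** By Lemma 4 there is a walk of odd length whose successive rates $a_1,\dots,a_N$ have a negative alternating sum. Steps 1–3 construct a stable periodic orbit for a smooth system on a path. Step 4 turns it into a finite game on $\Gamma$.

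*Step 1: a mode without damping.* Let $N=2r-1$, and let $k=(k_1,\dots,k_N)$ be positive. Put
$$Q(z;k)=\sum_M\prod_{e\in M}(-k_e/z),$$
where $M$ runs over the subsets of $\{1,\dots,N\}$ with no two consecutive elements. Then $\mu^{N+1}Q(\mu^2;k)$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{k_e}$. This matrix has simple real eigenvalues and determinant $\pm k_1k_3\cdots k_N\neq0$. So $Q$ has $r$ simple positive roots $z_j(k)$. They are analytic in $k$, and their sum is $\sum_ek_e$.

Define the *dampings*
$$\rho_j=D\log z_j,\qquad\text{where}\quad D=\sum_ea_ek_e\frac{\partial}{\partial k_e}.$$
Call the list $(a_1,\dots,a_N)$ *critical* if, at some $k$, one damping vanishes with nonzero gradient and all the others are positive.

*Claim: a list of positive numbers, of odd length and with negative alternating sum, has a critical initial segment of odd length.*

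We eliminate the first two links by making them strong, a device akin to the decimation of Dasgupta and Ma (1980). Replace $(k_1,k_2)$ by $(k_1/\epsilon,k_2/\epsilon)$, which leaves $D$ unchanged, and put $\theta=k_2/(k_1+k_2)$. Let $Q_l$ be the sum $Q$ formed from $k_l,\dots,k_N$, with $Q_l=1$ if $l>N$. Splitting the sum according to whether $3\in M$ gives
$$Q=\Bigl(1-\frac{k_1+k_2}{\epsilon z}\Bigr)Q_4-\frac{k_3}{z}\Bigl(1-\frac{k_1}{\epsilon z}\Bigr)Q_5.$$
After multiplication by $-\epsilon z/(k_1+k_2)$, this expression extends analytically to $\epsilon=0$, where it equals $Q(z;(1-\theta)k_3,k_4,\dots,k_N)$.

By the implicit function theorem, $r-1$ of the roots extend analytically in $(\epsilon,k)$ to $\epsilon=0$. By the formula for the sum of the roots, so does $\epsilon$ times the remaining root, with value $k_1+k_2$. We compute
$$D\log(k_1+k_2)=(1-\theta)a_1+\theta a_2>0,\qquad D\log\bigl((1-\theta)k_3\bigr)=a_3+\theta(a_1-a_2)=:a_3(\theta).$$
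So as $\epsilon\to0$ the dampings converge, locally in $C^1$. One limit is positive. The others are the dampings of the shorter list $(a_3(\theta),a_4,\dots,a_N)$, evaluated at $((1-\theta)k_3,k_4,\dots,k_N)$. Recall that a zero with nonzero gradient survives a small $C^1$ perturbation.

We now prove the claim by induction on $N$, which is at least 3. If $a_1-a_2+a_3<0$, apply the preceding computation to the first three terms. The shorter list has the single damping $a_3(\theta)$, which has a simple zero in $(0,1)$. So $(a_1,a_2,a_3)$ is critical.

Otherwise $N\ge5$, and $a_3(\theta)=(1-\theta)a_3+\theta(a_1-a_2+a_3)$ is positive. For $\theta$ close to 1 the shorter list has a negative alternating sum. By induction it has a critical initial segment $(a_3(\theta),\dots,a_{N'})$. The preceding computation, applied to $(a_1,\dots,a_{N'})$, shows that this list is critical too. This proves the claim.

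We shorten the walk accordingly, and assume from now on that $(a_1,\dots,a_N)$ is critical.

*Step 2: a simple pair of imaginary roots.* Let
$$X(\lambda;k)=\sum_M\prod_{e\in M}k_e\prod_{e\notin M}(\lambda+a_e)^2,$$
a polynomial in $\lambda$ of degree $2N=4r-2$. As $\epsilon\to0$,
$$\epsilon^{2r}X(\lambda;k/\epsilon^2)\to k_1k_3\cdots k_N\prod_{e\text{ even}}(\lambda+a_e)^2.$$
Hence $2r-2$ roots of $X(\cdot\,;k/\epsilon^2)$ tend to negative numbers, locally uniformly in $k$.

To find the other roots, put $\lambda=\mathrm i\mu/\epsilon$. The equation becomes $Q(\mu^2;\tilde k)=0$, where $\tilde k_e=k_e(1-\mathrm i\epsilon a_e/\mu)^{-2}$. The implicit function theorem, applied to $\mu^2=z_j(\tilde k)$, gives solutions analytic in $(\epsilon,k)$ with
$$\mu_j=\sqrt{z_j(k)}+\mathrm i\epsilon\rho_j(k)+O(\epsilon^2).$$
The roots $\lambda_j=\mathrm i\mu_j/\epsilon$ and their conjugates are the remaining $2r$ roots. For small $\epsilon$ they are simple and not real. The function $\operatorname{Re}\lambda_j=-\operatorname{Im}\mu_j/\epsilon$ is real analytic in $(\epsilon,k)$, and equals $-\rho_j$ at $\epsilon=0$.

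By criticality we may therefore fix a positive vector, again called $k$, with the following properties. The polynomial $X(\cdot\,;k)$ has a simple pair of nonzero imaginary roots $\lambda,\bar\lambda$. The gradient of $\operatorname{Re}\lambda$ with respect to $k$ is nonzero. All the other roots have negative real parts.

*Step 3: a stable periodic orbit.* Consider *nodes* $0,\dots,N$, where link $e$ joins the nodes $e-1$ and $e$. Take one real variable $\xi_{jl}$ for each ordered pair of adjacent nodes. Put $b_e=\sqrt{k_e}/a_e$ and
$$\pi_j(\xi)=b_{j+1}\xi_{j,j+1}-b_j\xi_{j,j-1},$$
omitting the undefined terms at the two ends. Consider the system $\dot\xi=F(\xi)$ given by
$$\dot\xi_{jl}=a_{\max(j,l)}\bigl(\varphi_l(\pi_l(\xi))-\xi_{jl}\bigr).\tag{11}$$

Suppose first that $\varphi_l(\pi)=h_l\pi$. By the identity $\det(I-YZ)=\det(I-ZY)$, the characteristic polynomial of (11) is $\prod_e(\lambda+a_e)^2$ times a tridiagonal determinant of order $N+1$. That determinant has ones on the diagonal, and its two entries for link $e$ have product $-h_{e-1}h_ek_e/(\lambda+a_e)^2$. So the characteristic polynomial is $X(\lambda;(h_{e-1}h_ek_e)_e)$.

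The map $(\log h_l)\mapsto(\log h_{e-1}+\log h_e)$ is onto. By Step 2 there is therefore a node $m$ such that
$$\gamma:=\partial\operatorname{Re}\lambda/\partial h_m\ne0\quad\text{at }h=(1,\dots,1).$$
Now take $\varphi_m(\pi)=h_m\pi-\gamma\pi^3$, and $\varphi_l(\pi)=\pi$ for $l\ne m$. Then
$$F(\xi)=P\xi+\bigl((h_m-1)\pi_m(\xi)-\gamma\pi_m(\xi)^3\bigr)\beta$$
for a fixed matrix $P$ and a fixed vector $\beta$.

Let $u$ and $u^*$ be right and left eigenvectors of $P$ for $\lambda$, with $u^*u=1$. Then $\partial\lambda/\partial h_m=(u^*\beta)\pi_m(u)$, and in particular $\pi_m(u)\ne0$. The field $F$ has no quadratic terms. Its first Lyapunov coefficient at $h_m=1$ therefore has the sign of the real part of the coefficient of $\zeta^2\bar\zeta$ in $u^*F(\zeta u+\bar\zeta\bar u)$. This real part is
$$\operatorname{Re}\bigl[-3\gamma(u^*\beta)\pi_m(u)|\pi_m(u)|^2\bigr]=-3\gamma^2|\pi_m(u)|^2<0.$$

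We apply the Hopf bifurcation theorem (Kuznetsov (2004), Chapters 3 and 5). It states that if a simple imaginary pair crosses the axis transversally, the other eigenvalues have negative real parts, and the first Lyapunov coefficient is negative, then an asymptotically stable periodic orbit branches from the rest point.

We can thus fix $L>0$ and $h_m$ near 1 such that $\varphi_m'>0$ on $[-L,L]$, and (11) has an asymptotically stable periodic orbit $O$ on which every $|\pi_j|<L$.

*Step 4: the finite game.* On the interval $\varphi_j([-L,L])$ define the strictly convex cost $c_j(y)=\int_0^y\varphi_j^{-1}$. For $|\pi|\le L$, the unique maximizer of $y\pi-c_j(y)$ is $\varphi_j(\pi)$. Choose a finite grid in each of these intervals.

Let $i_0,\dots,i_N$ be the players along the walk. A strategy of player $i$ consists of a grid point $y_j$ for every node $j$ with $i_j=i$. A player who is not on the walk has a single strategy. There are two kinds of payments:

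- for $e=1,\dots,N$, player $i_e$ pays $b_ey_{e-1}y_e$ to player $i_{e-1}$;
- for $j=0,\dots,N$, player $i_j$ pays $c_j(y_j)$ to one fixed neighbor.

This is a zero-sum game on $\Gamma$.

Given beliefs $x$, let $\xi_{jl}$ be the mean of $y_l$ under the belief of player $i_j$ about player $i_l$. Up to a term that he cannot affect, the expected payoff of player $i$ is
$$\sum_{j:\,i_j=i}\bigl(y_j\pi_j(\xi)-c_j(y_j)\bigr).$$
Let $\eta>0$. By compactness and strict concavity, we can choose grids of mesh less than $\eta$ so that, in this game and in all sufficiently close games, every best reply satisfies
$$|y_j-\varphi_j(\pi_j(\xi))|\le\eta\quad\text{whenever all }|\pi_l(\xi)|\le L.\tag{12}$$

By the converse Lyapunov theorem (Wilson (1969)), the basin of $O$ carries a smooth function $W\ge0$ with compact sublevel sets, which vanishes exactly on $O$ and satisfies $\nabla W\cdot F<0$ elsewhere. Choose $c>0$ so small that on $U=\{W\le2c\}$ the field $F$ has no zero and all $|\pi_j|\le L$. These choices do not depend on $\eta$. For small $\eta$ we verify three facts.

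First, no equilibrium state has $\xi\in U$. At such a state, averaging (12) over the equilibrium strategies would give $F(\xi)=O(\eta)$. But $|F|$ is bounded away from zero on $U$.

Second, the set $\{W\le c\}$ traps the process at late dates. By (1) and (12), while $\xi(t)\in U$,
$$\xi(t+1)-\xi(t)=\frac{F(\xi(t))+O(\eta)+o(1)}{t+1}.$$
For large $t$, a step that starts in the compact set $\{c/2\le W\le c\}$ therefore lowers $W$. A step that starts in $\{W<c/2\}$ is too short to leave $\{W\le c\}$.

Third, some initial history leads into this set. Let $\xi^\circ(\tau)$ be a solution on $O$. Up to date $t_0$, let each $y_j(t)$ be a grid point nearest to $\varphi_j(\pi_j(\xi^\circ(\log t)))$. By (1) and (11), a coordinate $\Delta(t)$ of $\xi(t)-\xi^\circ(\log t)$ that belongs to link $e$ satisfies
$$|\Delta(t)|\le\Bigl(1-\frac{a_e(t)}t\Bigr)|\Delta(t-1)|+\frac{a_e(t)}t\bigl(\eta+o(1)\bigr).$$
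Since $\sum_ta_e(t)/t=\infty$, we have $|\Delta(t_0)|\le2\eta$ for large $t_0$. Hence $W(\xi(t_0))\le c$.

Every FP continuation of this history keeps $\xi$ in $\{W\le c\}$, a compact subset of the interior of $U$. As $\xi$ is a linear function of the beliefs, the beliefs stay bounded away from all equilibrium states. The nearby games include generic zero-sum games, so the rates are not safe. ■
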